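\documentclass[preprint,11pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}
\newcommand\cP{\mathcal{P}}
\newcommand\one{\mathbf{1}}
\newcommand\SO{\mathsf{SO}}
\renewcommand\O{\mathsf{O}}
\newcommand\TW{F_{\mathrm{TW}}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{Three thresholds for the beltway problem over orthogonal groups}
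\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The beltway problem over $\O(n)$ asks for a set of $k$ points in $\R^n$, given its autocorrelation. A generic instance on a sphere has one solution if $n<k$. We ask how many solutions a random instance has if $n\ge k$, and we compare this number with the combinatorial upper bound $B$ of Bendory, Edidin and Mickelin. For uniformly random points on one sphere, or on a fixed number of concentric spheres, there are $Be^{-(1/8+o(1))k^2}$ solutions when $n=k$. We compute the exponent for every ratio $n/k$ between $1$ and $4$. Around $n=4k$, the number of solutions divided by $B$ converges to the Tracy--Widom distribution function. The bound is attained exactly once $n$ passes $k^2$, and this last transition has a Gaussian window of width $k$ centered at $k^2-(1+\sqrt3)k$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

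In the beltway problem, one is given the distances between $k$ points on a circle, without being told which pair produced which distance, and must find the points. The answer need not be unique, and the number of solutions has been studied since~\cite{SSL}. This paper counts the solutions of a typical instance in high dimension.

\paragraph{The problem over orthogonal groups}
Bendory, Edidin and Mickelin~\cite{BEM} replaced the circle by $\R^n$, and the list of distances by the autocorrelation over $\O(n)$. They showed that the Gram matrix of any solution is a rearrangement of the Gram matrix of the true points. Counting rearrangements gave them an upper bound $B$ on the number of solutions. For points on a sphere, $B=\binom k2!/k!$. A rearrangement gives a solution only if it is positive semidefinite and has rank at most $n$, and the effect of these constraints was left open~\cite[Remark~4.2]{BEM}.

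\paragraph{Existing results}
When $n<k$, the rank constraint is decisive. Edidin and Suresh~\cite{ES} proved that $k>n\ge2$ generic points on $S^{n-1}$ are determined by their autocorrelation, as conjectured in~\cite{BEM}. The Euclidean counterpart is due to Boutin and Kemper~\cite{BK}. When $n\ge k$, only positivity remains, and much less is known. There is a Zariski dense set of supports on the sphere with at least $(k-1)!$ solutions~\cite[Proposition~5.2]{BEM}. Both~\cite{BEM} and~\cite{ES} report experiments, with at most five points, on how often rearrangements are positive semidefinite. These results do not say whether a typical instance with $n\ge k$ has few solutions or close to $B$.

\paragraph{Related work on random matrices}
Chatterjee~\cite{Ch} proved the semicircle law for matrices with exchangeable entries. Aubrun~\cite{Au} found the threshold $4$ for the positivity of one particular rearrangement of a Wishart matrix, its partial transpose. Our threshold $n=4k$ has the same origin, the edge of the semicircle. Hansen~\cite{Ha} compares the scales at which all, or most, of a cube around the identity consists of correlation matrices. In our problem the multiset of entries is fixed, and we must count its arrangements even when the admissible ones form a fraction $e^{-\Theta(k^2)}$ of the total. For this we use the large deviation method of Ben Arous and Guionnet~\cite{BG}. The equilibrium measure that arises is known from the study of the purity of random quantum states~\cite{FMPPS,NMV}, and we only verify it.

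\paragraph{Main contributions}
We formulate the counting problem in Section~\ref{sec:problem} and state three theorems in Section~\ref{sec:main}. The first gives the exponential rate of the fraction of rearrangements that are solutions for $k\le n\le4k$. The second gives the limit of this fraction for $n$ near and above $4k$. The third gives the limiting probability that every rearrangement is a solution. The proofs are in Section~\ref{sec:proofs}. Section~\ref{sec:sphere} summarizes the resulting picture for a single sphere.

\section{The beltway problem with random support}\label{sec:problem}

\subsection{Problem formulation}

A \emph{binary signal} is a sum $x=\sum_{i=1}^k\delta_{t_i}$ of point masses at distinct points of $\R^n$. Following~\cite{BEM}, its \emph{autocorrelation} is the measure
\[
m_2(x)=\sum_{i,j=1}^k\int_{\O(n)}\delta_{(Ot_i,Ot_j)}\,dO
\]
on $\R^n\times\R^n$, where $dO$ is the Haar probability measure. Let $Z(x)$ be the number of $\O(n)$-orbits of binary signals $x'$ with $m_2(x')=m_2(x)$.

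Fix an integer $q\ge1$ and a constant $c>0$. For each large $k$, choose a partition of $\{1,\dots,k\}$ into sets $\cP_1,\dots,\cP_q$ of sizes $r_p\ge ck$, and distinct radii $z_1,\dots,z_q>0$.

\begin{definition}
The \emph{random binary signal} has support $t_i=z_pu_i$ for $i\in\cP_p$, where $u_1,\dots,u_k$ are independent and uniform on $S^{n-1}$. We write $Z$ for its number of solutions $Z(x)$.
\end{definition}

The bound of~\cite[Theorem~3.2]{BEM} states that, almost surely,
\[
Z\le B:=\prod_{p}\frac{\binom{r_p}2!}{r_p!}\prod_{p<p'}(r_pr_{p'})!\,.
\]
By Stirling's formula, $\log B=(1+o(1))k^2\log k$.

\subsection{Motivation: simplices with prescribed edge lengths}

If $q=1$ and $n\ge k$, the support is the vertex set of a spherical simplex. Then $Z$ counts the simplices that can be assembled from its edges, and $Z=B$ means that every assembly succeeds. For Euclidean tetrahedra these are classical questions~\cite{He,WD}.

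If the $u_i$ are sufficiently close to orthonormal, then every rearranged Gram matrix is diagonally dominant, and $Z=B$. Thus, for $n\ge k$, positivity cannot improve the bound for all supports at once. Its strength has to be measured on typical supports, and $Z/B$ is that measure.

\section{Main results}\label{sec:main}

Throughout, $k\to\infty$ and $n=n(k)\ge k$. The function $s\mapsto(2-s)^2/(1+s-s^2)$ decreases from $4$ to $1$ on $[0,1]$. We may therefore define $I\colon[1,4]\to\R$ by
\begin{equation}\label{eq:I}
\alpha=\frac{(2-s)^2}{1+s-s^2},\qquad I(\alpha)=\frac14\log(1+s-s^2)-\frac s4+\frac{3s^2}8 .
\end{equation}
The last expression has derivative $s^2(4-3s)/(4+4s-4s^2)$ in $s$. Hence $I$ decreases strictly from $I(1)=1/8$ to $I(4)=0$.

\begin{theorem}\label{thm:rate}
If $n/k\to\alpha\in[1,4]$, then $k^{-2}\log(Z/B)\to-I(\alpha)$ in probability.
\end{theorem}

The next theorem describes how the bound becomes asymptotically sharp. Let $\TW$ be the Tracy--Widom distribution function of the Gaussian orthogonal ensemble (GOE).

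\begin{theorem}\label{thm:tw}
If $(n-4k)/(4k^{1/3})\to\xi\in[-\infty,\infty]$, then $Z/B\to\TW(\xi)$ in probability.
\end{theorem}

Equality in the bound requires a much larger dimension. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm:all}
If $(n-k^2)/k\to\xi\in[-\infty,\infty]$, then
\[
\Prob(Z=B)\to\Phi\Big(\frac{\xi+1+\sqrt3}{2}\Big).
\]
\end{theorem}

None of these limits depends on $q$, on the radii, or on the proportions $r_p/k$. The first two theorems also give a lower bound valid in every dimension $n\ge k$.

\begin{corollary}\label{cor:lower}
For every $\eps>0$ and every sequence $n\ge k$, with probability tending to one,
\[
Z\ge Be^{-(1/8+\eps)k^2}=e^{(1+o(1))k^2\log k}.
\]
\end{corollary}

\section{Proofs}\label{sec:proofs}

We write $\gamma$ for the standard normal law, $\varphi$ for its density, and $W_2$ for the quadratic Wasserstein distance. The norm $\|\cdot\|$ is the Euclidean norm on vectors and the operator norm on matrices. ``With high probability'' means with probability tending to one. Constants never depend on $k$ or $n$.

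\subsection{Reduction to rearrangements of a nearly Gaussian vector}

Let $N=\binom k2$, and index $\R^N$ by the pairs $e=\{i,j\}$ of distinct indices. For $b\in\R^N$, let $H(b)$ be the symmetric matrix with zero diagonal and off-diagonal entries $b_{ij}$. Put
\[
\ell(b)=-\lambda_{\min}(H(b))\ge0,\qquad\text{so that}\qquad|\ell(b)-\ell(b')|\le\sqrt2\,\|b-b'\|.
\]
For $p\le p'$, the pairs joining $\cP_p$ to $\cP_{p'}$ form a \emph{block}. The number of blocks is fixed, and each has size of order $k^2$. Let $\Pi$ be the group of permutations of the pairs that preserve every block. We write $b^\sigma$ for the rearrangement of $b$ by $\sigma\in\Pi$, and set
\[
\rho(b,h)=\frac{|\{\sigma\in\Pi:\ell(b^\sigma)\le h\}|}{|\Pi|}.
\]
Finally, let $a_{ij}=\sqrt n\,u_i\cdot u_j$, and let $g$ be a standard Gaussian vector in $\R^N$. The following is the counting argument of~\cite{BEM}, with positivity retained.

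\begin{proposition}\label{prop:count}
Almost surely, $Z/B=\rho(a,\sqrt n)$.
\end{proposition}

\begin{proof}
The orbit of $(t_i,t_j)$ is specified by the triple $(\|t_i\|,\|t_j\|,t_i\cdot t_j)$, and distinct orbits are disjoint. So $m_2(x)$ is equivalent to the multiset of these triples. Those with $i=j$ are recognized by $\|t_i-t_j\|=0$. Hence $m_2(x')=m_2(x)$ exactly when the points of $x'$ can be labeled so that $\|t'_i\|=\|t_i\|$ and their normalized inner products form a vector $a^\sigma$ with $\sigma\in\Pi$.

Since $n\ge k$, such labeled points exist if and only if $\mathrm{Id}+H(a^\sigma)/\sqrt n$ is positive semidefinite, that is, $\ell(a^\sigma)\le\sqrt n$. They are then unique up to $\O(n)$. Almost surely, the entries of $a$ are distinct and smaller than $\sqrt n$. In that case the points are distinct, and so are the vectors $a^\sigma$. For $k\ge3$, the $\prod_pr_p!$ relabelings that preserve the radii act freely on these vectors. The result follows because $|\Pi|=B\prod_pr_p!$.
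\end{proof}

The quantity $\rho(a,\sqrt n)$ depends only on the multiset of entries of $a$ in each block. We show that these multisets are very close to Gaussian. Let $\nu_{b,E}$ be the empirical distribution of the entries of $b$ in the block $E$, and define
\[
D(b)^2=\sum_E|E|\,W_2(\nu_{b,E},\gamma)^2 .
\]
Fix an ordering of each block, and let $b^*$ be obtained by sorting $b$ within each block. The monotone coupling is optimal on the line, so the triangle inequality for $W_2$ gives
\begin{equation}\label{eq:sort}
\|b^*-(b')^*\|\le D(b)+D(b'),\qquad\big|\|b\|-\sqrt N\big|\le D(b).
\end{equation}

For $T>0$, let $\psi_T(t)=(|t|-T)_+^2$. We use the elementary estimates
\begin{equation}\label{eq:gauss}
\int\psi_T\,d\gamma\le\frac{4\varphi(T)}{T^3},\qquad\int_{-T}^T\frac{dt}{\varphi(t)}\le\frac4{T\varphi(T)} .
\end{equation}
Define $T_k>0$ by $\varphi(T_k)=1/k$, so that $T_k\sim\sqrt{2\log k}$.

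\begin{lemma}\label{lem:w2}
Let $\nu$ be a probability measure on $\R$ with distribution function $F$. Then
\begin{equation}\label{eq:w2}
W_2(\nu,\gamma)^2\le12\int_{-T}^T\frac{(F-\Phi)^2}{\varphi}\,dt+3\int\psi_T\,d\nu+\frac{12\varphi(T)}{T^3}.
\end{equation}
In particular, suppose that $\nu$ is random and depends on $k$, and that
\begin{equation}\label{eq:criterion}
\sup_t\E(F(t)-\Phi(t))^2=O(k^{-2}),\qquad\E\int\psi_{T_k}\,d\nu=o(1/k).
\end{equation}
Then $\E W_2(\nu,\gamma)^2=o(1/k)$.
\end{lemma}

\begin{proof}
Let $\nu_T$ and $\gamma_T$ be the images of $\nu$ and $\gamma$ under the nearest-point map to $[-T,T]$. Then $W_2(\nu,\nu_T)^2\le\int\psi_T\,d\nu$, and likewise for $\gamma$. Peyre's inequality~\cite[Theorem~1]{Pe} states that
\[
W_2(\nu_T,\gamma_T)\le2\sup\Big\{\int f\,d(\nu_T-\gamma_T):f\in C^1,\ \int f'^2\,d\gamma_T\le1\Big\}.
\]
We have $\int f\,d(\nu_T-\gamma_T)=\int_{-T}^Tf'\cdot(\Phi-F)\,dt$. By Cauchy--Schwarz, the square of the supremum is at most $\int_{-T}^T(F-\Phi)^2/\varphi$. The triangle inequality now gives~\eqref{eq:w2}. The last assertion follows from~\eqref{eq:gauss} with $T=T_k$.
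\end{proof}

A coordinate of $\sqrt n\,u_1$ has density
\[
f_n(t)=(2\pi)^{-1/2}(1+O(1/n))\,(1-t^2/n)_+^{(n-3)/2}.
\]
It satisfies
\begin{equation}\label{eq:density}
f_n\le C\varphi,\qquad|f_n(t)-\varphi(t)|\le C(1+t^4)\varphi(t)/n .
\end{equation}
The first bound follows from $\log(1-v)\le-v$. The second follows from Taylor's formula if $t^4\le n$, and from the first bound otherwise.

\begin{lemma}\label{lem:profile}
With high probability, $D(a)\le\log k$ and $D(g)\le\log k$.
\end{lemma}

\begin{proof}
The entries of $a$ have density $f_n$. They are pairwise independent, as one sees by conditioning on the common vector when two pairs meet. Let $F$ be the distribution function of $\nu_{a,E}$. By~\eqref{eq:density},
\[
\operatorname{Var}F(t)\le C\varphi(t)/|E|,\qquad|\E F(t)-\Phi(t)|\le C(1+|t|^3)\varphi(t)/n .
\]
Since $n\ge k$, we get $\E(F(t)-\Phi(t))^2\le C\varphi(t)/k^2$. Also $\E\int\psi_T\,d\nu_{a,E}\le C\int\psi_T\,d\gamma$. Taking $\varphi(T)=k^{-2}$ in~\eqref{eq:w2} gives $\E D(a)^2\le C\sqrt{\log k}$, and Markov's inequality applies. The proof for $g$ is the same.
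\end{proof}

We will also need three facts about the Wigner matrix $H(g)$. The cited results allow a zero diagonal. First, by~\cite{So},
\begin{equation}\label{eq:soshnikov}
\Prob\big(k^{1/6}(\ell(g)-2\sqrt k)\le\xi\big)\to\TW(\xi).
\end{equation}
In particular, $\|H(g)\|/\sqrt k\to2$ in probability. The other two facts are rigidity and delocalization~\cite[Theorems~2.9 and~2.10]{BGK}. For each $\eps>0$, with high probability, every eigenvalue of $H(g)/\sqrt k$ is within $k^{-2/3+\eps}$ of the corresponding quantile of the semicircle law, and every squared coordinate of every unit eigenvector is at most $k^{-1+\eps}$.

\subsection{Proof of Theorem~\ref{thm:rate}}

We first replace the count by a Gaussian probability. Put
\[
A(\beta,\eps)=\{b\in\R^N:\ell(b)\le\beta\sqrt k,\ D(b)\le\eps\sqrt k\}.
\]
Both $D$ and the law of $g$ are invariant under $\Pi$. Therefore
\[
\Prob(g\in A(\beta,\eps))=\E\big[\rho(g,\beta\sqrt k)\,;\,D(g)\le\eps\sqrt k\big].
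\]
If $D(a)$ and $D(g)$ are at most $\eps\sqrt k$, then by~\eqref{eq:sort} the numbers $\ell((a^*)^\sigma)$ and $\ell((g^*)^\sigma)$ differ by at most $2\sqrt2\,\eps\sqrt k$ for every $\sigma$. Integrating over $g$ and using Proposition~\ref{prop:count} and Lemma~\ref{lem:profile}, we find that for each $\eps>0$, with high probability,
\begin{equation}\label{eq:sandwich}
\Prob\big(g\in A(\sqrt\alpha-3\eps,\eps)\big)\le\frac ZB\le2\,\Prob\big(g\in A(\sqrt\alpha+3\eps,\eps)\big).
\end{equation}

Adding an independent diagonal of $N(0,2)$ variables to $H(g)$ gives a GOE matrix. This matrix has the law of $\sqrt k\,O\diag(\lambda)O^T$, where $O$ is Haar distributed on $\SO(k)$ and $\lambda$ is independent of $O$, with density
\begin{equation}\label{eq:goe}
c_k\prod_{i<j}|\lambda_i-\lambda_j|\,\exp\Big(-\frac k4\sum_i\lambda_i^2\Big)\quad\text{on }\lambda_1<\dots<\lambda_k .
\end{equation}
Mehta's integral gives $k^{-2}\log c_k\to3/8$; see~\cite[Sections~2.5 and~2.6]{AGZ}.

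Write $\Sigma(\mu)=\iint\log|t-t'|\,d\mu(t)\,d\mu(t')$. For $\eps\ge0$, let $K_\eps$ be the set of probability measures on $[-\sqrt\alpha-4\eps,\infty)$ with mean in $[-\eps,\eps]$ and second moment at most $1+\eps$. The maximizer in the next lemma is an affine image of a measure found in~\cite{FMPPS,NMV}.

\begin{lemma}\label{lem:equilibrium}
The maximum of $\frac18+\frac12\Sigma$ on $K_0$ is $-I(\alpha)$. It is attained by a compactly supported measure $\mu_\alpha$ with variance $1$ and density at most $C(t+\sqrt\alpha)^{-1/2}$.
\end{lemma}

\begin{proof}
Let $s$ be as in~\eqref{eq:I}, and put $\kappa=(1+s-s^2)^{-1/2}$. Let $\mu_\alpha$ be the law of $\kappa(s+2\cos\theta)$, where $\theta\in[0,\pi]$ has density
\[
\pi^{-1}\big(1-s\cos\theta-(1-s)\cos2\theta\big).
\]
Then $\E\cos\theta=-s/2$, $\E\cos2\theta=-(1-s)/2$, and $\E\cos j\theta=0$ for $j\ge3$. It follows that $\mu_\alpha$ has mean $0$ and variance $1$. Its left endpoint is $-\kappa(2-s)=-\sqrt\alpha$, and a change of variables gives the density bound.

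Write $t\ge-\sqrt\alpha$ as $t=\kappa(s+w+w^{-1})$, where $|w|=1$ on the support of $\mu_\alpha$ and $w=e^{-\tau}$, $\tau>0$, to its right. The expansion
\[
\log|w+w^{-1}-2\cos\theta|=-\log|w|-2\operatorname{Re}\sum_{j\ge1}\frac{w^j\cos j\theta}{j}
\]
holds in $L^2(d\theta)$, and gives
\[
U(t):=\int\log|t-t'|\,d\mu_\alpha(t')=\log\kappa-\log|w|+\operatorname{Re}\Big(sw+\frac{1-s}2w^2\Big).
\]
Integrating once more, $\Sigma(\mu_\alpha)=\log\kappa-s^2/2-(1-s)^2/4=-\frac14-2I(\alpha)$.

Now let
\[
Q(t)=\log\kappa+\frac s2(w+w^{-1})+\frac{1-s}4(w^2+w^{-2}).
\]
This is a polynomial in $t$ of degree at most two, with a nonnegative coefficient of $t^2$. On the support, $Q=U$. To its right, $Q-U=s\sinh\tau+\frac{1-s}2\sinh2\tau-\tau\ge0$. Let $\mu\in K_0$ have $\Sigma(\mu)>-\infty$. The logarithmic kernel is negative semidefinite on differences of such measures, so
\[
\Sigma(\mu)+\Sigma(\mu_\alpha)\le2\int U\,d\mu\le2\int Q\,d\mu\le2\int Q\,d\mu_\alpha=2\Sigma(\mu_\alpha).\qedhere
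\]
\end{proof}

\paragraph{The upper bound}
Let $0<\eps\le1$, and suppose that $g\in A(\sqrt\alpha+3\eps,\eps)$. Independently of $g$, with probability at least $1/2$, all diagonal entries of the GOE matrix have absolute value at most $\log k$. In that case, by~\eqref{eq:sort} and for large $k$, the empirical measure $L$ of $\lambda$ lies in $K_\eps$ and has second moment at least $1-\eps$. Such vectors $\lambda$ lie in a ball of radius $\sqrt{2k}$, whose volume is $e^{O(k)}$.

Let $\Sigma_M$ be defined like $\Sigma$, with the kernel $\max(\log|t-t'|,-M)$. Then
\[
\sum_{i<j}\log|\lambda_i-\lambda_j|\le\frac{k^2}2\Sigma_M(L)+\frac{Mk}2 .
\]
So~\eqref{eq:goe} gives
\[
\limsup_{k\to\infty}k^{-2}\log\Prob\big(g\in A(\sqrt\alpha+3\eps,\eps)\big)\le\frac38-\frac{1-\eps}4+\frac12\max_{K_\eps}\Sigma_M .
\]
Because second moments are bounded, the sets $K_\eps$ are weakly compact and $\Sigma_M$ is continuous on them. These sets decrease to $K_0$, and $\Sigma_M$ decreases to $\Sigma$. By compactness and Lemma~\ref{lem:equilibrium}, the right side tends to $-I(\alpha)$ as $\eps\to0$ and then $M\to\infty$. With~\eqref{eq:sandwich}, this proves the upper bound.

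\paragraph{The lower bound}
Here the usual large deviation estimate for the spectrum is not enough. We must also keep $D$ of order $o(\sqrt k)$ on an event of probability $e^{-\Theta(k^2)}$.

\begin{proposition}\label{prop:tilt}
Let $\mu$ be a compactly supported probability measure on $[-\beta,\infty)$ with mean $0$ and variance $1$. Suppose that $\Sigma(\mu)>-\infty$, and that $\mu$ has a density $f$ with $\int f\log f<\infty$. Then, for $0<\eps<1$,
\[
\liminf_{k\to\infty}k^{-2}\log\Prob\big(g\in A(\beta+\eps,\eps)\big)\ge\frac18+\frac12\Sigma(\mu).
\]
\end{proposition}

\begin{proof}
We construct a random vector $b$ that lies in $A=A(\beta+\eps,\eps)$ with high probability, and bound its relative entropy with respect to $g$.

Divide the convex hull of the support of $\mu$ into consecutive intervals $J_1,\dots,J_k$ of mass $1/k$. Choose $\lambda_i$ independently with density $kf\one_{J_i}$, and put $\Lambda=\diag(\lambda)$. Summing the oscillations of $t$ and $t^2$ over these intervals shows that, for every outcome,
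\begin{equation}\label{eq:Lambda}
\|\Lambda\|=O(1),\qquad\tr\Lambda=O(1),\qquad\tr\Lambda^2=k+O(1).
\end{equation}
Let $y\in\R^N$ consist of the off-diagonal entries of $Y=\sqrt k\,O\Lambda O^T$, where $O$ is an independent Haar element of $\SO(k)$. With $\eta=\eps/3$ and an independent standard Gaussian vector $g'$, set
\[
b=\sqrt{1-\eta^2}\,y+\eta g'.
\]

\emph{Step 1: entropy.} If $\lambda$ had the density~\eqref{eq:goe}, this construction would produce a standard Gaussian vector. By the data processing inequality, the relative entropy $\mathcal H$ of $b$ with respect to $g$ is at most that of $\lambda$ with respect to~\eqref{eq:goe}. That is,
\[
\mathcal H\le k\log k+k\int f\log f-\log c_k+\frac{k^2}4-\sum_{i<j}\E\log|\lambda_i-\lambda_j|.
\]
The last sum is $k^2/2$ times the integral of $\log|t-t'|$ against $\mu\otimes\mu$ outside $\bigcup_iJ_i\times J_i$. The omitted set has mass $1/k$. Hence $\mathcal H\le-k^2(\frac18+\frac12\Sigma(\mu)+o(1))$. We use the standard inequality
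\[
-\Prob(b\in A)\log\Prob(g\in A)\le\mathcal H+\log2 .
\]
It remains to show that $\Prob(b\in A)\to1$. From now on we condition on $\Lambda$. All estimates are uniform in $\Lambda$.

\emph{Step 2: the smallest eigenvalue.} Concentration of measure on $\SO(k)$~\cite[Section~4.4]{AGZ} gives
\begin{equation}\label{eq:conc}
\E|h(O)-\E h(O)|^j\le C_j\big(\operatorname{Lip}(h)/\sqrt k\big)^j,\qquad j\ge1,
\end{equation}
where the Lipschitz constant refers to the Frobenius norm. Let $v$ be a row of $O$. By~\eqref{eq:Lambda} and~\eqref{eq:conc}, both $v^T\Lambda v$ and $v^T\Lambda^2v-1$ are $O(k^{-1/2})$ in every $L^j$. A union bound with $j=4$ shows that $\max_i|Y_{ii}|/\sqrt k\to0$ in probability. Therefore, with high probability,
\[
\ell(b)\le\beta\sqrt k+\max_i|Y_{ii}|+\eta\|H(g')\|\le(\beta+\eps)\sqrt k .
\]

\emph{Step 3: the law of one entry.} Given $v$, any other row of $O$ is uniform on the unit sphere of $v^\perp$. So each $y_e$ has the law of $R\zeta$, where $\zeta$ has density $f_{k-1}$ and is independent of
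\[
R^2=\frac k{k-1}\big(v^T\Lambda^2v-(v^T\Lambda v)^2\big).
\]
Put $S^2=(1-\eta^2)R^2+\eta^2$. The moment bounds of Step 2 give
\[
\eta\le S\le C,\qquad\E S^2=1+O(1/k),\qquad\E(S^2-1)^4=O(k^{-2}).
\]
Let $g_0$ be a standard normal variable independent of $S$. By~\eqref{eq:density}, the law of $b_e$ is at most a constant times the law of $Sg_0$, and the two laws are within $O(1/k)$ in total variation. The first two derivatives of $\tau\mapsto\Phi(t/\sqrt\tau)$ are bounded on $[\eta^2,\infty)$, uniformly in $t$. Expanding $\E\Phi(t/S)$ to second order at $S^2=1$ therefore gives
\begin{equation}\label{eq:bias}
\sup_t|\Prob(b_e\le t)-\Phi(t)|=O(1/k).
\end{equation}
Next, let $T=T_k$ and $S_0=1+T^{-2}$. Then $\varphi(T/S_0)\le C\varphi(T)$ and $\Prob(S>S_0)=O(T^8k^{-2})$. By~\eqref{eq:gauss},
\begin{equation}\label{eq:tail}
\E\psi_T(b_e)\le CS_0^2\int\psi_{T/S_0}\,d\gamma+C\,\Prob(S>S_0)=O\Big(\frac1{kT^3}+\frac{T^8}{k^2}\Big)=o(1/k).
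\end{equation}

\emph{Step 4: the empirical law.} Let $F$ be the distribution function of $\nu_{b,E}$. Given $O$, the entries of $b$ are independent, so the conditional variance of $F(t)$ is at most $1/|E|$. Its conditional mean is
\[
\frac1{|E|}\sum_{e\in E}\Phi\Big(\frac{t-\sqrt{1-\eta^2}\,y_e}{\eta}\Big).
\]
This is $O(1/k)$-Lipschitz in $y$, and $y$ is $O(\sqrt k)$-Lipschitz in $O$. By~\eqref{eq:conc}, $\operatorname{Var}F(t)=O(k^{-2})$ uniformly in $t$. Together with~\eqref{eq:bias} and~\eqref{eq:tail}, this verifies~\eqref{eq:criterion}. Hence $\E D(b)^2=o(k)$, and $D(b)\le\eps\sqrt k$ with high probability.
\end{proof}

To apply the proposition, we move the left endpoint of $\mu_\alpha$ slightly inward. Mix $\mu_\alpha$ with the uniform law on $[3,4]$, giving the latter a small weight $\vartheta$. The mixture has mean $7\vartheta/2$ and standard deviation $1+17\vartheta/3+O(\vartheta^2)$. Centering and rescaling it gives a measure $\mu$ as in Proposition~\ref{prop:tilt}, with
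\[
\beta=\frac{\sqrt\alpha+7\vartheta/2}{1+17\vartheta/3+O(\vartheta^2)}<\sqrt\alpha .
\]
Moreover, $\Sigma(\mu)\to\Sigma(\mu_\alpha)$ as $\vartheta\to0$. Choose $\eps>0$ with $\beta+4\eps\le\sqrt\alpha$, apply Proposition~\ref{prop:tilt} and~\eqref{eq:sandwich}, and then let $\vartheta\to0$. By Lemma~\ref{lem:equilibrium}, this gives the lower bound $-I(\alpha)$. \qed

\subsection{Proof of Theorem~\ref{thm:tw}}

The hypothesis is equivalent to $k^{1/6}(\sqrt n-2\sqrt k)\to\xi$. Since $\TW$ is continuous, Proposition~\ref{prop:count} and Lemma~\ref{lem:profile} reduce the theorem to the following statement.

\begin{proposition}
For each $k$, let $a\in\R^N$ be a deterministic vector with $D(a)\le\log k$, and let $\sigma$ be uniform in $\Pi$. Then the distribution function of $k^{1/6}(\ell(a^\sigma)-2\sqrt k)$ converges to $\TW$.
\end{proposition}

\begin{proof}
We may assume that $a=a^*$. Write $g=(g^*)^\sigma$, so that $\sigma$ is uniform and independent of $g^*$. Put $d=a-g^*$ and $V=H(d^\sigma)$. Then $H(a^\sigma)=H(g)+V$. By~\eqref{eq:sort} and Lemma~\ref{lem:profile}, with high probability $\|d\|\le2\log k$, and hence $\|V\|\le3\log k$. In view of~\eqref{eq:soshnikov}, we must show that $k^{1/6}(\ell(a^\sigma)-\ell(g))\to0$ in probability.

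The spectrum of $H(g)$ is almost surely simple. Let $P$ be the projection onto the eigenvectors of its $m=\lfloor k^{3/5}\rfloor$ lowest eigenvalues. Let $\Gamma$ be the difference between its $(m+1)$-st and first eigenvalues. Rigidity and delocalization give, with high probability,
\[
\Gamma\ge C^{-1}\sqrt k\,(m/k)^{2/3}\asymp k^{7/30},\qquad\max_iP_{ii}\le k^{-0.39}.
\]
If $v$ is a unit vector and $\tau=\|v-Pv\|$, then
\[
v^T(H(g)+V)v\ge-\ell(g)+\Gamma\tau^2-\|PVP\|-3\|V\|\tau .
\]
We minimize over $\tau$. For the opposite inequality, we test with the lowest eigenvector of $H(g)$. This gives
\[
|\ell(a^\sigma)-\ell(g)|\le\|PVP\|+\frac{9\|V\|^2}{4\Gamma}.
\]
The last term is $O(k^{-7/30}\log^2k)=o(k^{-1/6})$.

To bound $\|PVP\|$, write $d=d_1+d_2+d_3$. Here $d_1$ retains the entries of $d$ of absolute value greater than $k^{-1/5}$, and $d_2$ is obtained by averaging $d-d_1$ within each block. None of the three estimates below requires $P$ to be independent of $V$.

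First, $\|d_1\|_1\le k^{1/5}\|d\|^2$, so
\[
\|PH(d_1^\sigma)P\|\le2\|d_1\|_1\max_iP_{ii}=O(k^{-0.19}\log^2k).
\]

Second, let $\one_p$ be the indicator vector of $\cP_p$. The matrix $H(d_2^\sigma)=H(d_2)$ is a linear combination of the matrices $\one_p\one_{p'}^T$ and $\diag(\one_p)$, with coefficients $O(\|d\|/k)$. Thus
\[
\|PH(d_2)P\|\le\frac{C\log k}k\Big(1+\sum_p\|P\one_p\|^2\Big).
\]
The law of $H(g)$ is invariant under conjugation by diagonal sign matrices. Hence $\E P_{ij}=0$ for $i\ne j$, and $\E\sum_p\|P\one_p\|^2=m$. By Markov's inequality, $\|PH(d_2)P\|\le k^{-1/3}$ with high probability.

Third, we use the combinatorial Bernstein inequality of~\cite[Corollary~10.3]{MJCFT}. Let $(A_{ee'})_{e,e'\in E}$ be symmetric $k\times k$ matrices with total sum zero and norms at most $R$. For a uniform permutation $\sigma$ of $E$, it states that
\[
\Prob\Big(\Big\|\sum_eA_{e\sigma(e)}\Big\|\ge t\Big)\le2k\exp\Big(-\frac{t^2}{C(\varsigma^2+Rt)}\Big),\qquad\varsigma^2=\frac1{|E|}\Big\|\sum_{e,e'}A_{ee'}^2\Big\|,
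\]
with an absolute constant $C$. Condition on $g^*$, and in each block take $A_{ee'}=(d_3)_{e'}H(\one_e)$, where $\one_e$ is a coordinate vector of $\R^N$. These matrices sum to zero because $d_3$ has zero sum on the block. We have $R\le2k^{-1/5}$ and $\varsigma^2\le k\|d\|^2/|E|=O(k^{-1}\log^2k)$. Taking $t=k^{-0.19}$ shows that $\|H(d_3^\sigma)\|=O(k^{-0.19})$ with high probability.

Since $0.19>1/6$, all three contributions are $o(k^{-1/6})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}

By Proposition~\ref{prop:count}, $Z=B$ if and only if $\max_\sigma\ell(a^\sigma)^2\le n$. This maximum is at most $\|H(a)\|_F^2=2\|a\|^2$. We show that it is almost that large, because the entries can be rearranged into a matrix of nearly rank one. The reason is a theorem of Pinelis~\cite{Pi}: there are independent and identically distributed variables $X,X'$ whose product is standard normal. Necessarily $\E X^4=\sqrt3$.

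\begin{proposition}\label{prop:rankone}
For each $k$, let $a\in\R^N$ be a deterministic vector with $D(a)=o(\sqrt k)$. Then
\[
\max_{\sigma\in\Pi}\ell(a^\sigma)^2=2\|a\|^2-(\sqrt3+o(1))k .
\]
\end{proposition}

\begin{proof}
If $H$ is symmetric and $\lambda_{\min}(H)\le0$, then
\[
\min_{w\in\R^k}\|H+ww^T\|_F^2=\|H\|_F^2+\min_w\big(2w^THw+\|w\|^4\big)=\|H\|_F^2-\lambda_{\min}(H)^2 .
\]
Writing $b(w)_{ij}=-w_iw_j$, we obtain
\begin{equation}\label{eq:rankone}
2\|a\|^2-\max_\sigma\ell(a^\sigma)^2=\min_{\sigma,w}\Big(2\|a^\sigma-b(w)\|^2+\sum_iw_i^4\Big).
\end{equation}

We first bound this minimum from above. Let $F_X^{-1}$ be the quantile function of $X$. On $\cP_p$, let $w$ take the values
\[
r_p\int_{(j-1)/r_p}^{j/r_p}F_X^{-1}(v)\,dv,\qquad j=1,\dots,r_p .
\]
Their empirical law $\omega_p$ is the law of a conditional expectation of $X$. Its distribution function is uniformly within $1/r_p$ of that of $X$. Jensen's inequality gives $\sum_iw_i^4\le\sqrt3\,k$.

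Let $\nu$ be the law of minus the product of independent variables with laws $\omega_p$ and $\omega_{p'}$. Replacing one factor at a time shows that its distribution function is uniformly within $1/r_p+1/r_{p'}$ of $\Phi$. Also, $\nu$ is the law of a conditional expectation of $-XX'$. Since $\psi_{T_k}$ is convex,
\[
\int\psi_{T_k}\,d\nu\le\int\psi_{T_k}\,d\gamma=o(1/k).
\]
Let $E$ be the block joining $\cP_p$ to $\cP_{p'}$. If $p\ne p'$, then $\nu_{b(w),E}=\nu$. If $p=p'$, we must omit the terms with $i=j$. This changes the distribution function by at most $1/r_p$, and multiplies the integral by at most $r_p/(r_p-1)$. In both cases~\eqref{eq:criterion} holds, so $D(b(w))=o(\sqrt k)$. By~\eqref{eq:sort}, some $\sigma$ satisfies $\|a^\sigma-b(w)\|^2=o(k)$. Hence the minimum in~\eqref{eq:rankone} is at most $(\sqrt3+o(1))k$.

Conversely, let $(\sigma,w)$ be a minimizer. By the bound just proved, $\|a^\sigma-b(w)\|^2=O(k)=o(N)$. So the empirical law of the entries of $b(w)$ converges weakly to $\gamma$. By lower semicontinuity of the fourth moment,
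\[
\Big(\frac1k\sum_iw_i^4\Big)^2\ge\frac2{k^2}\sum_{i<j}(w_iw_j)^4\ge3-o(1).
\]
The minimum is therefore at least $(\sqrt3-o(1))k$.
\end{proof}

It remains to find the fluctuations of $\|a\|^2$. The variable $(\|a\|^2-N)/k$ is asymptotically standard normal. This is known from tests of sphericity~\cite{PV}, and we recall the short proof.

We have $\|a\|^2-N=\sum_j\Delta_j$, where $\Delta_j=\sum_{i<j}(a_{ij}^2-1)$ are martingale differences. The fourth moments of the uniform law on the sphere give
\[
\E[\Delta_j^2\mid u_1,\dots,u_{j-1}]=\frac2{n+2}\sum_{i,i'<j}\big(n(u_i\cdot u_{i'})^2-1\big).
\]
Summed over $j$, the terms with $i=i'$ contribute $2N(n-1)/(n+2)\sim k^2$. By pairwise independence, the other terms contribute $O(k^2/n)=O(k)$ in $L^2$. Given $u_j$, the summands of $\Delta_j$ are independent and centered, with bounded fourth moments. So $\sum_j\E\Delta_j^4=O(k^3)$, and the martingale central limit theorem applies.

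Since $2N=k^2-k$, Lemma~\ref{lem:profile} and Proposition~\ref{prop:rankone} now show that
\[
\frac{\max_\sigma\ell(a^\sigma)^2-k^2+(1+\sqrt3)k}{2k}
\]
converges in distribution to a standard normal variable. This proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:lower}}

Passing to subsequences, we may assume that $n/k\to\alpha\in[1,\infty]$. If $\alpha\le4$, apply Theorem~\ref{thm:rate} and the bound $I\le1/8$. If $\alpha>4$, apply Theorem~\ref{thm:tw} with $\xi=\infty$. \qed

\section{Binary signals supported on a single sphere}\label{sec:sphere}

Let $q=1$, so that $B=\binom k2!/k!$ and the autocorrelation is the list of unlabeled distances. Combined with~\cite{ES}, our results show that the problem has three thresholds. At $n=k$, the number of solutions jumps from one to $e^{(1+o(1))k^2\log k}$. At $n=4k$, it becomes comparable to $B$. At $n=k^2$, it becomes equal to $B$.

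\begin{example}
For $k$ uniform points on $S^{n-1}$, the following hold as $k\to\infty$. The first row is due to~\cite{ES}. The error terms tend to zero in probability.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{l|l}
\text{dimension}&\text{number of solutions}\\\hline
2\le n<k&Z=1\text{ almost surely}\\
n=k&Z=B\exp\big(-(\tfrac18+o(1))k^2\big)\\
n\sim9k/5&Z=B\exp\big(-(\tfrac14\log\tfrac54-\tfrac1{32}+o(1))k^2\big)\\
n=4k&Z=(\TW(0)+o(1))B,\text{ where }\TW(0)\approx0.83\\
5k\le n\le k^2/2&Z=(1-o(1))B,\text{ but }\Prob(Z=B)\to0\\
n=k^2&\Prob(Z=B)\to\Phi\big(\tfrac{1+\sqrt3}2\big)\approx0.91
\end{array}
\]
\end{example}

\begin{remark}
The proofs of Theorems~\ref{thm:rate} and~\ref{thm:tw} use the randomness of the support only to ensure that the inner products are distinct and that $D(a)\le\log k$. Both theorems therefore hold for every sequence of supports on the sphere with these two properties. On the other hand, some restriction on the number of spheres is necessary, since $Z=B=1$ when all $k$ radii are distinct. We have not determined the thresholds when the number of spheres grows with $k$.
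\end{remark}

\end{document}
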